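# The mirror triangle method with look-ahead: the optimal constant for minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the maximum of $M$ smooth convex functions is a basic problem of constrained optimization. Fast gradient methods solve it with error $4LR^2/N^2$ after $N$ oracle calls, and the adaptive mirror triangle method has the guarantee $8LR^2/(N+1)^2$ after $N$ iterations. For a single function in a Euclidean norm, the optimal constant is known to be 2. We give an adaptive method that attains the constant $2+o(1)$ for the minimax problem whenever $\ln M=o(N)$. It allows any feasible set, composite term and prox-function, and it needs no bound on the gradients. We also prove that the condition $\ln M=o(N)$ cannot be weakened for deterministic methods.

**Contents**

1. Introduction
2. The mirror triangle method
3. Solving the minimax problem by MTM with look-ahead
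4. A lower bound for the minimax problem
5. Conclusion

Appendix A. Proof of the lower bound

## 1. Introduction

This paper develops the mirror triangle method (MTM) of Tyurin [1]. The basic MTM has error at most $4LR^2/(N+1)^2$. Its adaptive version minimizes $\max_{j\le M}f_j+h$ with error at most $8LR^2/(N+1)^2$. For the minimax problem with known $L$, the constant 4 goes back to Nesterov [2, §2.3], and we know of no smaller constant for $M\ge2$.

For $M=1$ and a Euclidean norm, the optimized gradient method has the constant 2 [3, 4], which is optimal [5]. Optimized methods have since been extended to a known composite term [6, 7]. These results do not cover a maximum of unknown functions.

We prove that, in a Euclidean norm, $N$ oracle calls give

$$f(\hat x)-f_*\le\Big(2+O\Big(\Big(\frac{1+\ln M}{N}\Big)^{1/5}\Big)\Big)\frac{LR^2}{N^2}\qquad\text{as }\frac{N}{1+\ln M}\to\infty .$$

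The calls spent searching for $L$ are included in $N$. Both the constant 2 and the range $\ln M=o(N)$ are optimal. As in [4–7], the functions must be convex and smooth on the whole space, whereas [1] requires this only on the feasible set. All our queries are feasible.

Several ingredients are known. The factor two comes from cocoercivity at consecutive query points, as in [4, 8]. Pairs of prox steps are used in [9, 10], and exponential weights for a maximum in [11, 12]. Keeping such weights locally stable is a central idea of [13], where stability depends on a bound for the gradients.

The new ingredient is an occasional query ahead of the trajectory. Up to a small error, its linearizations bound those of the next several steps, for all $M$ functions at once. This keeps the weights stable however large the gradients are.

Section 2 gives the setting and recalls the result of [1]. Section 3 describes and analyses the method. Section 4 states the lower bound, which is proved in Appendix A.

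## 2. The mirror triangle method

Let $\mathbb R^n$ carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We consider the problem

$$f(x)=\max_{j=1,\dots,M}f_j(x)+h(x)\to\min_{x\in Q}\tag{1}$$

under the following assumptions.

1. $Q$ is closed and convex, and $h:Q\to\mathbb R$ is convex and lower semicontinuous. Both are known.
2. Each $f_j$ is convex on $\mathbb R^n$, and $\|\nabla f_j(x)-\nabla f_j(y)\|_*\le L\|x-y\|$ for all $x,y$.
3. The minimum $f_*$ is attained at some $x_*\in Q$.

One oracle call at $y$ returns $f_j(y)$ and $\nabla f_j(y)$ for all $j$. Write

$$l_j(x;y)=f_j(y)+\langle\nabla f_j(y),x-y\rangle,\qquad l(x;y)=\max_j l_j(x;y).$$

We use the standard inequalities

$$\frac1{2L}\|\nabla f_j(x)-\nabla f_j(y)\|_*^2\le f_j(x)-l_j(x;y)\le\frac L2\|x-y\|^2 .\tag{2}$$

The left one follows by minimizing the quadratic upper bound at $x$ for the nonnegative function $f_j-l_j(\cdot\,;y)$.

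**Definition 1.** Let $d$ be a prox-function, that is, continuously differentiable and 1-strongly convex on $Q$. Its Bregman distance is

$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$

The starting point is $x^0\in Q$, and $R>0$ satisfies $V(x_*,x^0)\le R^2$.

**Definition 2.** Fix a number $K\in[1,2]$ and a map $J$ such that

$$\|r-z\|^2\le K\|r\|^2+K\|z\|^2-2\langle J(r),z\rangle\qquad\forall r,z\in\mathbb R^n.\tag{3}$$

For a Euclidean norm we take $K=1$ and $J=\nabla\frac12\|\cdot\|^2$. Every norm admits $K=2$ and $J=0$.

The following is the result we improve. We also use it to initialize our method.

**Theorem 1** ([1], Theorem 2, Lemmas 1 and 3, Remark 1). *Let $0<L_0\le L$. After $k\ge1$ iterations, the adaptive MTM with initial estimate $L_0$ produces $A>0$ and $x,u\in Q$ such that*

$$A\ge\frac{(k+1)^2}{8L},\qquad A(f(x)-f_*)+V(x_*,u)\le R^2 .\tag{4}$$

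*It makes at most $4k+2\log_2(2L/L_0)$ oracle calls, one of them at $x$.*

## 3. Solving the minimax problem by MTM with look-ahead

Fix an integer $m\ge2$ and put

$$\eta=\frac1m,\qquad H=1+\ln M,\qquad\mu=\frac{R^2}{mH},\qquad
\psi(s)=\begin{cases}e^s,&s\le1/4,\\ e^{1/4}(s+3/4),&s>1/4.\end{cases}$$

The function $\psi$ is positive and convex, and $\psi'(s)=e^{\min\{s,1/4\}}\le4/3$.

**Definition 3.** A *state* is a tuple $(A,x,u,T,\lambda)$ with $A>0$, $x,u\in Q$, $T\in\mathbb R$ and $\lambda\in(0,\infty)^M$. It is *admissible* if

$$A(f_j(x)+h(x))\le T+\mu\ln\lambda_j\qquad\forall j.\tag{5}$$

Its *potential* is $\Phi=T+\mu\sum_j\lambda_j+V(x_*,u)-Af_*$.

Since $\ln\lambda_j\le\lambda_j$, every admissible state satisfies

$$0\le A(f(x)-f_*)+V(x_*,u)\le\Phi .\tag{6}$$

The method moves from one admissible state to another by *series* of at most $m$ steps.

---

**Given:** $x^0$, $R$, $m$, a budget of $N$ oracle calls, and an estimate $0<L_0\le L$.

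**Start.** Make $m^2$ iterations of the adaptive MTM to obtain $A,x,u$. Set $T=Af(x)+\mu\ln M$, $\lambda_j=1/M$ and $\Lambda=L_0$.

**Step 0 of a series (look-ahead).** Denote the current state by $(A_0,x_0,u_0,T_0,\lambda_0)$. Set

$$a=\sqrt{\frac{A_0}{2\Lambda}},\qquad y_0=\frac{A_0x_0+4ma\,u_0}{A_0+4ma},\tag{7}$$

and call the oracle at $y_0$.

**Step $k=1,\dots,m$.** Set

$$(\beta_k,\gamma_k,q_k)=\begin{cases}(0,\ 4a/3,\ 0),&k=1,\\[2pt] \Big(a,\ a,\ \dfrac{J(r_{k-1})}{2K(1+\eta)a}\Big),&k\ge2,\end{cases}$$

and $\alpha_k=\beta_k+\gamma_k$, $A_k=A_{k-1}+\alpha_k$. Compute

$$p_k=\arg\min_{x\in Q}\Big\{V(x,u_{k-1})+\langle q_k,x\rangle+\beta_k\big(\max\{l(x;y_{k-1}),l(x;y_0)\}+h(x)\big)\Big\},\tag{8}$$

$$b_k=\max\{l(p_k;y_{k-1}),l(p_k;y_0)\},\qquad y_k=\frac{A_{k-1}x_{k-1}+\alpha_kp_k}{A_k}.\tag{9}$$

Call the oracle at $y_k$. With $e_{k,j}=\nabla f_j(y_k)-\nabla f_j(y_{k-1})$, define the affine functions

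$$\begin{aligned}\Delta_{k,j}(x,c)={}&\alpha_kl_j(x;y_k)-\beta_kl_j(x;y_{k-1})-\gamma_kc\\&+\beta_k\big(l_j(p_k;y_{k-1})-b_k\big)-\eta\beta_k^2\|e_{k,j}\|_*^2 .\end{aligned}\tag{10}$$

Let $(u_k,c_k)$ minimize, over $x\in Q$ and $c\ge l(x;y_0)$, the function

$$V(x,p_k)-\langle q_k,x\rangle+\gamma_k(c+h(x))+\mu\sum_j\lambda_{k-1,j}\,\psi\big(\Delta_{k,j}(x,c)/\mu\big).\tag{11}$$

Write $\Delta_{k,j}=\Delta_{k,j}(u_k,c_k)$ and

$$\delta_k=u_k-p_k,\qquad r_k=\gamma_k\delta_k,\qquad E_k=\|p_k-u_{k-1}\|^2+\|\delta_k\|^2 .$$

Update

$$x_k=\frac{A_{k-1}x_{k-1}+\beta_kp_k+\gamma_ku_k}{A_k},\tag{12}$$

$$T_k=T_{k-1}+\beta_k(b_k+h(p_k))+\gamma_k(c_k+h(u_k))-\langle q_k,\delta_k\rangle+\frac{\|\delta_k\|^2}{2(1+\eta)},\tag{13}$$

$$\theta_k=\frac{\mu}{\max\{\mu,\ 4\max_j\Delta_{k,j}\}},\qquad\lambda_{k,j}=\lambda_{k-1,j}\exp(\theta_k\Delta_{k,j}/\mu).\tag{14}$$

If $\theta_k=1$ and $k<m$, go to the next step. Otherwise end the series.

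**End of the series.** Let $\bar k$ be the last step and $\theta=\theta_{\bar k}$. Set $\lambda^+=\lambda_{\bar k}$ and

$$\begin{gathered}(A^+,A^+x^+,T^+)=(1-\theta)(A_{\bar k-1},A_{\bar k-1}x_{\bar k-1},T_{\bar k-1})+\theta(A_{\bar k},A_{\bar k}x_{\bar k},T_{\bar k}),\\ u^+=\arg\min_{x\in Q}\{(1-\theta)V(x,u_{\bar k-1})+\theta V(x,u_{\bar k})\}.\end{gathered}\tag{15}$$

Call the oracle at $x^+$. Accept the new state if it satisfies (5) and

$$\max_j\Delta_{\bar k,j}\le9m^2\sum_{k=1}^{\bar k}E_k .\tag{16}$$

Otherwise keep the old state and replace $\Lambda$ by $(1+\eta)\Lambda$. Begin the next series.

**Output.** When the budget is exhausted, return the point $\hat x=x$ of the current state.

---

**Remark 1.**

1. The auxiliary problems are convex, lower semicontinuous and coercive, so they have solutions. Solving them requires no oracle calls.
2. A series makes $\bar k+2$ calls, all in $Q$.
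3. We call a series *damped* if $\theta<1$. An undamped series has $\bar k=m$. In every series, $\theta_k=1$ for $k<\bar k$.
4. By (9) and (12), $r_k=A_k(x_k-y_k)$.

We begin with a form of the usual three-point lemma (compare [1, Lemma 2]).

**Lemma 1.** *Let $C\subset Q\times\mathbb R$ be convex, let $\varphi$ be convex on $C$, and let $\zeta$ be differentiable. Suppose that $(u,\bar c)$ minimizes $V(x,z)+\varphi(x,c)+\zeta(x,c)$ on $C$. Then, for all $(x,c)\in C$,*

$$\varphi(u,\bar c)+V(u,z)+V(x,u)\le\varphi(x,c)+V(x,z)+\langle\nabla\zeta(u,\bar c),(x-u,c-\bar c)\rangle .$$

*Proof.* Move from $(u,\bar c)$ towards $(x,c)$, bound $\varphi$ by convexity, and let the step tend to zero. This gives

$$0\le\varphi(x,c)-\varphi(u,\bar c)+\langle\nabla d(u)-\nabla d(z),x-u\rangle+\langle\nabla\zeta(u,\bar c),(x-u,c-\bar c)\rangle .$$

The first inner product equals $V(x,z)-V(x,u)-V(u,z)$. ∎

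The next lemma does not use smoothness, so it holds for every value of $\Lambda$.

**Lemma 2.** *The potentials $\Phi$ and $\Phi^+$ before and after a series satisfy*

$$\Phi^+\le\Phi-\frac{\theta}{2(m+1)}\sum_{k=1}^{\bar k}E_k .$$

*Proof.* Put

$$c_*=\max_jf_j(x_*),\qquad\Gamma_{k,j}=c_*-l_j(x_*;y_k)\ge0,\qquad\nu_{k,j}=\lambda_{k-1,j}\psi'(\Delta_{k,j}/\mu).$$

Lemma 1, applied to (8) with $x=x_*$, gives

$$\beta_k(b_k+h(p_k))+\langle q_k,p_k-x_*\rangle+V(p_k,u_{k-1})+V(x_*,p_k)\le\beta_kf_*+V(x_*,u_{k-1}).$$

The pair $(x_*,c_*)$ is feasible in (11). The second line of (10) is nonpositive and $\gamma_k=\alpha_k-\beta_k$, so $\Delta_{k,j}(x_*,c_*)\le\beta_k\Gamma_{k-1,j}-\alpha_k\Gamma_{k,j}$. Apply Lemma 1 to (11), with the last term as $\zeta$:

$$\begin{aligned}&\gamma_k(c_k+h(u_k))-\langle q_k,u_k-x_*\rangle+\langle\nu_k,\Delta_k\rangle+V(u_k,p_k)+V(x_*,u_k)\\&\qquad\le\gamma_kf_*+V(x_*,p_k)+\langle\nu_k,\beta_k\Gamma_{k-1}-\alpha_k\Gamma_k\rangle .\end{aligned}$$

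Add the two inequalities and use (13), strong convexity, and $1-\frac1{1+\eta}=\frac1{m+1}$. We obtain

$$\begin{aligned}&T_k-T_{k-1}+\langle\nu_k,\Delta_k\rangle+V(x_*,u_k)-V(x_*,u_{k-1})-\alpha_kf_*\\&\qquad\le-\frac{E_k}{2(m+1)}+\langle\nu_k,\beta_k\Gamma_{k-1}-\alpha_k\Gamma_k\rangle .\end{aligned}\tag{17}$$

Multiply (17) by $\theta_k$ and sum over $k$.

*The left side is at least $\Phi^+-\Phi$.* The terms with $T$ and $f_*$ telescope to $T^+-T_0-(A^+-A_0)f_*$. For $s=\Delta_{k,j}/\mu$ we have $\theta_ks\le1/4$. Hence, for either sign of $s$,

$$e^{\theta_ks}-1\le\theta_ks\,e^{\theta_ks}\le\theta_ks\,\psi'(s),$$

which gives $\mu(\lambda_{k,j}-\lambda_{k-1,j})\le\theta_k\nu_{k,j}\Delta_{k,j}$. The function minimized in (15) is nonnegative and differs from $V(\cdot,u_{\bar k})$ by an affine function. So Lemma 1 gives

$$V(x_*,u^+)\le(1-\theta)V(x_*,u_{\bar k-1})+\theta V(x_*,u_{\bar k}).$$

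*The terms with $\Gamma$ have a nonpositive sum.* The vector $\Gamma_0$ does not occur, because $\beta_1=0$, and $\Gamma_{\bar k}$ has a nonpositive coefficient. For $1\le k<\bar k$ we have $\theta_k=1$, and therefore $\nu_k=\lambda_k$. Also $\nu_{k+1}\le\frac43\lambda_k$ and $\beta_{k+1}\le\frac34\alpha_k$. Thus the coefficient of $\Gamma_k$ satisfies

$$\theta_{k+1}\beta_{k+1}\nu_{k+1}-\alpha_k\nu_k\le0$$

in every coordinate. Since $\theta_k\ge\theta$ for all $k$, the lemma follows. ∎

The next two lemmas show that a series is accepted once $\Lambda$ is large enough. Both use the following form of (10) at $(u_k,c_k)$:

$$\Delta_{k,j}=\beta_k\big(l_j(p_k;y_k)-b_k\big)+\gamma_k\big(l_j(u_k;y_k)-c_k\big)+\beta_k\langle e_{k,j},\delta_k\rangle-\eta\beta_k^2\|e_{k,j}\|_*^2 .\tag{18}$$

**Lemma 3.** *If $\Lambda\ge(1+2\eta)KL$ and a series begins at an admissible state, then it ends at an admissible state.*

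*Proof.* By (7), for all $k\ge0$,

$$\frac{A_k}{2L}\ge\frac{\Lambda a^2}{L}\ge K(1+\eta)a^2+\eta a^2 .\tag{19}$$

Fix $j$ and put

$$\Pi_k=\frac{\|r_k\|^2}{4(1+\eta)a^2},\qquad U_k=T_k+\mu\ln\lambda_{0,j}+\sum_{i=1}^k\Delta_{i,j}.$$

We prove by induction that, for $k\ge1$,

$$A_k\big(l_j(x_k;y_k)+h(x_k)\big)+\Pi_k\le U_k .\tag{20}$$

Write $e=e_{k,j}$. By (12), (18) and the convexity of $h$,

$$\begin{aligned}A_k\big(l_j(x_k;y_k)+h(x_k)\big)\le{}&X_k+A_{k-1}h(x_{k-1})+\Delta_{k,j}\\&+\beta_k(b_k+h(p_k))+\gamma_k(c_k+h(u_k)),\end{aligned}$$

where

$$X_k=A_{k-1}l_j(x_{k-1};y_k)-\beta_k\langle e,\delta_k\rangle+\eta\beta_k^2\|e\|_*^2 .$$

For $k=1$ we have $X_1\le A_0f_j(x_0)$ and $\Pi_1=\frac{4\|\delta_1\|^2}{9(1+\eta)}\le\frac{\|\delta_1\|^2}{2(1+\eta)}$. So (20) follows from (5) and (13).

For $k\ge2$,

$$\begin{aligned}X_k-A_{k-1}l_j(x_{k-1};y_{k-1})
&\le_{①}\langle e,r_{k-1}-a\delta_k\rangle-\Big(\frac{A_{k-1}}{2L}-\eta a^2\Big)\|e\|_*^2\\
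&\le_{②}\frac{\|r_{k-1}-a\delta_k\|^2}{4K(1+\eta)a^2}\\
&\le_{③}\Pi_{k-1}+\Pi_k-\langle q_k,\delta_k\rangle .\end{aligned}$$

① The affine function $l_j(\cdot\,;y_k)-l_j(\cdot\,;y_{k-1})$ has gradient $e$. By (2), its value at $y_{k-1}$ is at most $-\|e\|_*^2/(2L)$.

② By (19) and Young's inequality.

③ By (3), the definition of $q_k$, and $r_k=a\delta_k$.

Here $2\Pi_k=\frac{\|\delta_k\|^2}{2(1+\eta)}$, so (13) and the induction hypothesis give (20).

By (2) and (19),

$$A_k\big(f_j(x_k)-l_j(x_k;y_k)\big)\le\frac{L\|r_k\|^2}{2A_k}\le\Pi_k .$$

Hence $A_k(f_j(x_k)+h(x_k))\le U_k$ for $k\ge1$. The same holds for $k=0$ by (5). Convexity and (15) now give

$$A^+(f_j(x^+)+h(x^+))\le(1-\theta)U_{\bar k-1}+\theta U_{\bar k}=T^++\mu\ln\lambda_j^+ .\qquad∎$$

**Lemma 4 (look-ahead).** *If $\Lambda\ge L$, then $\Delta_{k,j}\le9m^2\sum_{i\le k}E_i$ for every step $k$ and every $j$.*

*Proof.* Put $\rho^2=2m\sum_{i\le k}E_i$. By the triangle and Cauchy–Schwarz inequalities, all points $p_i,u_i$ with $i\le k$ lie within distance $\rho$ of $u_0$. So does the point $t=(\beta_kp_k+\gamma_ku_k)/\alpha_k$.

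Let $W=4ma$ and $\omega=A_k-A_0\le W/2$. By (9) and (12), $A_ky_k=A_0x_0+\omega z$ for some $z$ with $\|z-u_0\|\le\rho$. Comparing this with (7), we get

$$(A_0+W)y_0=A_ky_k+(W-\omega)t+v,\tag{21}$$

where $v=Wu_0-\omega z-(W-\omega)t$ satisfies $\|v\|\le W\rho$.

Let $\varphi=l_j(\cdot\,;y_k)-l_j(\cdot\,;y_0)$, and let $g$ be its gradient. Then

$$\begin{aligned}(W-\omega)\varphi(t)&=_{①}(A_0+W)\varphi(y_0)-A_k\varphi(y_k)-\langle g,v\rangle\\&\le_{②}-\frac{A_0}{2L}\|g\|_*^2+W\rho\|g\|_*\le\frac{LW^2\rho^2}{2A_0}.\end{aligned}$$

① By (21), since $\varphi$ is affine and $A_k+W-\omega=A_0+W$.

② By (2), $\varphi(y_k)\ge0$ and $\varphi(y_0)\le-\|g\|_*^2/(2L)$.

Since $W-\omega\ge W/2$, $\alpha_k\le2a$ and $La^2\le A_0/2$, it follows that

$$\alpha_k\varphi(t)\le\frac{2aLW\rho^2}{A_0}\le4m\rho^2 .$$

We have $b_k\ge l_j(p_k;y_0)$ and $c_k\ge l_j(u_k;y_0)$. So the first two terms of (18) sum to at most $\alpha_k\varphi(t)$. The last two sum to at most $\|\delta_k\|^2/(4\eta)$. Therefore

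$$\Delta_{k,j}\le\Big(8m^2+\frac m4\Big)\sum_{i\le k}E_i .\qquad∎$$

**Theorem 2.** *Suppose that*

$$N'=\Big(1-\frac5m\Big)N-810\,m^4(1+\ln M)-7m^2\ln\frac{6L}{L_0}>0 .$$

*Then, after $N$ oracle calls,*

$$f(\hat x)-f_*\le\Big(1+\frac1m\Big)^4\frac{2KLR^2}{(N')^2}.\tag{22}$$

*In particular, take $m=\max\{2,\lceil(N/H)^{1/5}\rceil\}$ and keep $L/L_0$ fixed. As $N/H\to\infty$,*

$$f(\hat x)-f_*\le\Big(2K+O\Big(\Big(\frac{1+\ln M}{N}\Big)^{1/5}\Big)\Big)\frac{LR^2}{N^2},\tag{23}$$

*where the implied constant depends only on $L/L_0$. For a Euclidean norm the leading constant is $2$.*

*Proof.* By (4), the starting state is admissible and has potential at most $R^2+\mu H=(1+\eta)R^2$. Every accepted state is admissible, and by Lemma 2 the potential does not increase. So (6) gives

$$f(\hat x)-f_*\le\frac{(1+\eta)R^2}{A},\tag{24}$$

where $A$ belongs to the final state. It remains to bound $A$ from below.

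*Rejected series.* By Lemmas 3 and 4, a series is accepted whenever $\Lambda\ge(1+2\eta)KL$. Hence

$$\Lambda\le\bar\Lambda:=(1+\eta)(1+2\eta)KL\le6L$$

throughout. Put $\ell=\ln(6L/L_0)$. At most $(m+1)\ell$ series are rejected. The start, the rejected series and a final unfinished series together use at most

$$4m^2+2\log_2(2L/L_0)+(m+1)(m+2)\ell+(m+2)\le7m^2\ell$$

calls.

*Damped series.* In an accepted damped series, $\theta\max_j\Delta_{\bar k,j}=\mu/4$. By (16) and Lemma 2, it lowers the potential by at least

$$\frac{\mu}{72m^2(m+1)}\ge\frac{\mu}{108m^3}.\tag{25}$$

The potential stays nonnegative, so there are at most $108m^3(m+1)H\le162m^4H$ such series. There are at most $N/m$ accepted undamped series.

*Growth of $A$.* Put $S=\sqrt{2\bar\Lambda A}$. By (4), $S\ge m^2/2$ at the start, and $S$ never decreases. Consider an accepted series and put $i=\max\{\bar k-2,0\}\le m$. Then $A^+\ge A+2ai$ and $a\ge S/(2\bar\Lambda)$, so

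$$S^+\ge\sqrt{S^2+2Si}\ge S+i-\frac{i^2}{2S}\ge S+\bar k-3 .$$

Thus each accepted series increases $S$ by at least its number of calls minus 5. At the end,

$$S\ge N-7m^2\ell-5\Big(\frac Nm+162m^4H\Big)=N' .$$

Substituting $A=S^2/(2\bar\Lambda)$ into (24) and using $1+2\eta\le(1+\eta)^2$ proves (22).

For the stated choice of $m$, each of $1/m$, $m^4H/N$ and $m^2/N$ is $O((H/N)^{1/5})$. This proves (23). ∎

**Remark 2.** Unlike the method of [1], ours takes $R$ as an input. A lower estimate $0<R_0\le R$ is enough. Begin with $\mu=R_0^2/(mH)$. Whenever $\lceil108m^3(m+2)H\rceil$ damped series have been accepted with the current $\mu$, double $\mu$ and reset $T=Af(x)+\mu\ln M$ and $\lambda_j=1/M$.

By (6), a reset adds at most $H\mu$ to the potential. So the starting potential and all additions total at most $R^2+2H\mu$ for the current $\mu$. Just before a doubling, (25) gives $(m+2)H\mu\le R^2+2H\mu$. Hence $\mu\le2R^2/(mH)$ and $\Phi\le(1+4\eta)R^2$ at all times, and $O(m^4H\ln(2R/R_0))$ damped series are accepted. Thus (23) still holds for fixed $R/R_0$.

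**Remark 3.** Suppose that we minimize $g_0$ on $Q$ subject to $g_i\le0$ for $1\le i<M$, where all the functions satisfy assumption 2 and the optimal value $g_*$ is known. As noted in [1], this is problem (1) for $\max\{g_0-g_*,g_1,\dots,g_{M-1}\}$. Theorem 2 then bounds both the objective residual and every constraint violation.

**Remark 4.** Theorem 2 concerns the number of oracle calls, and its gain is asymptotic. The lower-order constants in (22) are large. Each step solves two auxiliary problems, while a step of the basic MTM solves one. For a norm that admits only $K=2$, the leading constant is the classical 4.

## 4. A lower bound for the minimax problem

In this section the norm is Euclidean, $d=\frac12\|\cdot\|^2$, $Q=\mathbb R^n$ and $h=0$.

**Definition 4.** Let $\mathcal E(N,M)$ be the infimum, over deterministic methods making $N$ oracle calls, of the worst-case error $f(\hat x)-f_*$. The worst case is taken over all dimensions and all problems (1) with the given $L$, $R$ and $M$.

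Repeating a function shows that $\mathcal E(N,M)$ is nondecreasing in $M$. Drori [5] computed $\mathcal E(N,1)$ exactly, and his formula gives $\mathcal E(N,1)=(2+o(1))LR^2/N^2$. So the constant 2 in Theorem 2 is optimal for every $M$. The next theorem shows that the restriction on $M$ is necessary.

**Theorem 3.** *For every $c>0$ there is $\kappa(c)>2$ such that*

$$\liminf_{N\to\infty}\frac{N^2\,\mathcal E(N,\lceil e^{cN}\rceil)}{LR^2}\ge\kappa(c).$$

*One can take $\kappa(c)\to4$ as $c\to\infty$.*

The proof is given in Appendix A.

**Corollary 1.** *For a sequence $M_N$, we have $\mathcal E(N,M_N)=(2+o(1))LR^2/N^2$ if and only if $\ln M_N=o(N)$.*

*Proof.* If $\ln M_N=o(N)$, combine Theorem 2 with Drori's bound. Otherwise $M_N\ge e^{cN}$ for some $c>0$ and infinitely many $N$, and Theorem 3 applies. ∎

## 5. Conclusion

In a Euclidean norm, the constant 8 of the adaptive MTM for the minimax problem, and the constant 4 available when $L$ is known, can both be replaced by $2+o(1)$. For one function and known $L$, this constant was obtained earlier in [4, 6]. The look-ahead query extends it to a maximum of subexponentially many functions, and no deterministic method extends it further. We have not determined the exact constant when $\ln M$ is proportional to $N$, or for non-Euclidean norms.

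## Appendix A. Proof of the lower bound

We smooth a maximum and use a resisting oracle, as in [5, 14, 15]. Before the usual chain of hidden directions we place a hidden path in a tree, with one function for each leaf. The notation of this appendix is independent of Section 3. By scaling, we may take $L=1$, $x^0=0$, and any $R$ that does not depend on the method.

For a finite convex function $P$, let

$$\operatorname{env}P(x)=\min_w\{P(w)+\tfrac12\|x-w\|^2\},$$

and call the minimizer the *prox point*. The envelope is convex, and its gradient $x-w$ is 1-Lipschitz. We use the following fact.

$(*)$ If $\tilde P\ge P$ is convex and $\tilde P(w)=P(w)$ at the prox point $w$ of $P$, then $w$ is also the prox point of $\tilde P$. Hence the two envelopes have the same value and gradient at $x$.

**Parameters.** Fix $\tau\in(0,1/4]$, $\sigma\in(0,1]$ and an integer $B>(6/\tau)^{1+1/\tau}$. Put

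$$\chi=1+3\tau,\qquad N_1=\lfloor\sigma N\rfloor,\qquad D=\lceil(1+\tau)N_1\rceil,\qquad t=N-N_1+1 .$$

Let $N$ be so large that $D\ge2/\tau$. Starting from $F_1=1$, define positive numbers $F_i,g_i,\xi_i$ as follows.

| Range | $1/F_{i+1}-1/F_i$ | $g_i^2$ | $g_i\xi_i$ |
|---|---|---|---|
| $1\le i\le D$ | $1$ | $2(F_i-F_{i+1})$ | $\chi F_i$ |
| $D<i\le D+t$ | $\sqrt2$ | $F_i-F_{i+1}$ | $F_i$ |

For $i\le D$ we have $g_i^2=2F_iF_{i+1}\le F_i$, so $\xi_i\ge g_i$.

**The functions.** A point $x$ has a coordinate $x_\omega$ for each word $\omega$ of length $1\le|\omega|\le D$ over $B$ letters, and a further block $x'\in\mathbb R^{2N+2}$. Write $\omega|i$ for the prefix of length $i$. For each word $\omega$, including the empty one, define

$$G_\omega(w)=\sum_{\pi}\tau^{|\pi|-|\omega|}g_{|\pi|}|w_\pi|,$$

where $\pi$ runs over the proper extensions of $\omega$ of length at most $D$.

An instance is specified by a word $s$ of length $D$ and orthonormal vectors $v_{D+1},\dots,v_{D+t}\in\mathbb R^{2N+2}$. Define the convex functions

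$$\begin{aligned}P_k(w)&=\sum_{i\le k}g_iw_{s|i}+G_{s|k}(w),&&0\le k\le D,\\
P_i(w)&=P_D(w)+F_i-F_{D+1}-g_i\langle v_i,w'\rangle,&&D<i\le D+t.\end{aligned}$$

Note that $G_s=0$, so $P_i$ is affine for $i\ge D$.

For a word $b$ of length $D$, let $l(b)$ be the length of its longest common prefix with $s$. If $l(b)=0$, put $f_b=0$. Otherwise put

$$f_b(x)=F_1+\operatorname{env}\Big(\max_{i\in I_b}P_i\Big)(x)-\sum_{i\le D}g_ix_{b|i},$$

where $I_b=\{0,\dots,l(b)-1\}$ for $b\ne s$, and $I_s=\{0,\dots,D+t\}\setminus\{D\}$. These are $B^D$ convex functions with 1-Lipschitz gradients. Let $f=\max_bf_b$.

**Lemma 5.** *Let $x_*$ have coordinates $\xi_i$ at the words $s|i$, zero at all other words, and $x_*'=\sum_{i>D}\xi_iv_i$. Then $x_*$ minimizes $f$ and $f_*=0$. Moreover, $f(x)\ge F_{D+t+1}$ whenever $\langle v_{D+t},x'\rangle=0$.*

*Proof.* Some $f_b$ are identically zero, so $f\ge0$. We show that $f_b(x_*)\le0$ for all $b$.

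Let $1\le l=l(b)<D$. Obtain $w$ from $x_*$ by subtracting $g_i$ from the coordinate $s|i$ for each $i<l$. The word coordinates of $w$ are nonnegative and vanish off the path $s$. Hence $P_k(w)$ is nondecreasing in $k$ for $k\le D$. Also $G_{s|(l-1)}(w)\le\frac{\tau}{1-\tau}\chi F_l$. Using $w$ in the envelope gives

$$f_b(x_*)\le F_1-\frac12\sum_{i<l}g_i^2+\frac{\tau}{1-\tau}\chi F_l-\chi F_l=F_l\Big(1-\chi\,\frac{1-2\tau}{1-\tau}\Big)\le0 .$$

For $b=s$, subtract $g_i$ for every $i\le D$. Then

$$f_s(x_*)\le F_{D+1}+\max_{i\in I_s}P_i(w)-P_D(w).$$

For $i>D$ we have $P_i(w)-P_D(w)=-F_{D+1}$. For $i<D$, since $F_{D+1}\le\tau/2$,

$$P_D(w)-P_i(w)\ge P_D(w)-P_{D-1}(w)=(1-\tau)F_D(\chi-2F_{D+1})\ge(1-\tau)(1+2\tau)F_D\ge F_{D+1}.$$

So $f_s(x_*)\le0$.

For the last claim, keep only the affine piece $P_{D+t}$ in $f_s$. The envelope of an affine function equals the function minus half the squared norm of its gradient. Hence

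$$f_s(x)\ge F_{D+t}-\tfrac12g_{D+t}^2-g_{D+t}\langle v_{D+t},x'\rangle ,$$

and $F_{D+t}-\frac12g_{D+t}^2\ge F_{D+t+1}$. ∎

**Lemma 6.** *For every deterministic method making $N$ calls, $s$ and the vectors $v_i$ can be chosen so that its output satisfies $\langle v_{D+t},\hat x'\rangle=0$.*

*Proof.* Put $Y_\omega(w)=g_{|\omega|}|w_\omega|+G_\omega(w)$. Summing over the extensions $\pi$ of $\omega$ by $r\ge1$ letters gives $\sum_\pi Y_\pi(w)\le\tau^{-r}G_\omega(w)$. Therefore at most $(2/\tau)^r$ of these extensions satisfy

$$Y_\pi(w)>2^{-r}G_\omega(w).\tag{26}$$

*The first $N_1$ calls.* For each $s$, simulate the method while keeping a number $k$ of disclosed letters, initially zero. Stop the simulation if $k$ reaches $D$. Given a query $x$, let $w$ be the prox point of $\max_{i\le k}P_i$ at $x$. There are two cases.

1. Suppose that $P_l(w)>P_k(w)$ for some $l$ with $k<l\le D$. Then $\sum_{k<i\le l}Y_{s|i}(w)>G_{s|k}(w)$. So (26) holds with $\omega=s|k$ and $\pi=s|(k+r)$ for some $r\ge1$. Increase $k$ by the least such $r$, and process the same query again. Call this move a *jump*.
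2. Otherwise, answer the query with each $I_b$ replaced by $I_b\cap\{0,\dots,k\}$. This answer depends only on $x$ and $s|(k+1)$. Increase $k$ by one. Call this move a *free letter*.

We count the words $s$ for which $k$ reaches $D$ within $N_1$ calls. Each of the $D$ positions is a free letter, the start of a jump, or the continuation of a jump. So there are at most $3^D$ patterns of moves.

Given the pattern, the letters already disclosed determine the current query and $w$. A free letter has $B$ possible values, and there are at most $N_1$ free letters. A jump of length $r$ has at most $(2/\tau)^r$ possible values. Since $D-N_1\ge\tau D/(1+\tau)$, the number of such words is at most

$$(6/\tau)^DB^{N_1}<B^D .$$

Fix a word $s$ for which $k$ does not reach $D$.

All $v_i$ will be orthogonal to the blocks $x'$ of the first $N_1$ queries. In case 2 we have $w'=x'$, so $P_i(w)\le P_D(w)\le P_k(w)$ for $i>D$. By $(*)$, the simulated answers are the true ones.

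*The remaining calls.* For $r=1,\dots,t-1$, let $x$ be query number $N_1+r$ and put $i=D+r$. Choose a unit vector $v_i$ orthogonal to the earlier vectors and to the blocks $x'$ of all queries so far, including this one. Answer with $I_s$ replaced by $I_s\cap\{0,\dots,i\}$. The other functions do not depend on the vectors $v$.

By the subdifferential rule for a maximum, the prox point satisfies

$$w'=x'+\sum_{D<p\le i}\vartheta_pg_pv_p,\qquad\vartheta_p\in[0,1].$$

Thus $\langle v_i,w'\rangle\le g_i$, while $\langle v_p,w'\rangle=0$ for every later $p>i$. For such $p$,

$$P_p(w)\le P_D(w)+F_{i+1}-F_{D+1}=P_D(w)+F_i-F_{D+1}-g_i^2\le P_i(w).$$

By $(*)$, this answer is also the true one.

Finally, choose $v_{D+t}$ orthogonal to the earlier vectors, to the blocks of all queries, and to $\hat x'$. The dimension $2N+2$ suffices for all these choices. ∎

*Proof of Theorem 3.* Since $1\le F_i/F_{i+1}\le1+\sqrt2/i$,

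$$R^2:=\tfrac12\|x_*\|^2=\sum_{i\le D}\frac{\chi^2F_i}{4F_{i+1}}+\sum_{i>D}\frac{\sqrt2F_i}{4F_{i+1}}=\frac{\chi^2D+\sqrt2\,t}{4}+O(\ln N).$$

By Lemmas 5 and 6, every deterministic method has error at least $F_{D+t+1}=1/(1+D+\sqrt2\,t)$ on some instance. Since $\chi\ge1$,

$$\liminf_{N\to\infty}\frac{N^2\,\mathcal E(N,B^D)}{LR^2}\ge\frac{4}{\big(\chi^2(1+\tau)\sigma+\sqrt2\,(1-\sigma)\big)^2}.\tag{27}$$

If $\sigma(1+\tau)\ln B<c$, then $B^D\le e^{cN}$ for all large $N$. Let $\kappa(c)$ be the supremum of the right side of (27) over all such $\tau$, $\sigma$ and $B$.

Take $\tau=1/30$, so that $\chi^2(1+\tau)<\sqrt2$. Then the right side of (27) exceeds 2 for every $\sigma>0$, and choosing $\sigma$ small gives $\kappa(c)>2$.

For any fixed $\tau$, the choice $\sigma=1$ is allowed once $c$ is large enough. Letting $\tau\to0$ shows that $\kappa(c)\to4$ as $c\to\infty$. ∎
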